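# When Is ID-Entropy Achievable? A Zero-Error Coding Theorem for Continuous Auto-Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ID-Entropy of Ghosh and Motani bounds from below the latent dimension of a continuous auto-encoder that reconstructs its input exactly. We ask whether this bound becomes tight, per sample, when long blocks are encoded together. In general it does not, and we determine the true rate for every source supported on a closed connected smooth manifold. The rate is the largest of Wu's deleted-product bounds, one for each prime. These classical obstructions therefore become complete for high Cartesian powers, with no dimension restriction. For even-dimensional manifolds with torsion-free homology, the rate is $2\max_p c_p$, where $p^{c_p}$ is the exponent of the cokernel of the Adams operation $\psi^p$. For these manifolds, ID-Entropy is achievable exactly when every complex vector bundle has an integral top Chern character. For $\mathbb{CP}^m$, the rate is $4m-2\alpha(m)$, where $\alpha(m)$ counts the binary ones of $m$, while the ID-Entropy is $2m$.

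## 1 Introduction and Motivation

Shannon entropy has an operational meaning as the cost per symbol of compressing a long message. Ghosh and Motani (2023) proposed the mean local dimension of a distribution, called *ID-Entropy* and written $\hbar(X)$, as an entropy for continuous data. Their bottleneck criterion (Definition 8 there) concerns continuous auto-encoders $X\leadsto T\leadsto\tilde X$ with $\tilde X=X$, for which $\hbar(X)\le\dim(T)$. This inequality resembles the converse half of a coding theorem. We look for the other half.

**Coding in Blocks:** A point on a circle needs two latent coordinates, although its ID-Entropy is one. A block of $n$ such points needs only $n+1$, because the $n$-torus embeds in $\mathbb R^{n+1}$. Some topological overhead thus disappears in long blocks. The question is how much remains.

**Obstructions that Survive:** At a fixed block length, we face the problem of embedding a manifold in Euclidean space. In high codimension one equivariant obstruction decides it, while in low codimension further obstructions appear. We show that in the limit only one obstruction per prime matters. All others can be removed at a cost of $o(n)$ coordinates.

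## 2 Contributions

1. **Coding Theorem:** We identify the zero-error rate of every closed connected smooth manifold (Theorem 1).
2. **Single-Letter Formula:** For torsion-free homology, we compute the rate from the K-theory of one copy of the manifold (Theorem 2).
3. **Achievability of ID-Entropy:** For these manifolds in even dimensions, we give an integrality test for the rate to equal $\hbar(X)$ (Corollary 2.1).
4. **Exact Rates:** We evaluate the rate of all real, complex and quaternionic projective spaces (Proposition 1).

## 3 The Zero-Error Rate

### 3.1 Assumptions and Definitions

Throughout, the support of the random variable $X$ is a closed connected smooth submanifold $M\subset\mathbb R^{d_0}$ of dimension $d\ge1$. Thus $\hbar(X)=d$.

**Definition 1 (Zero-Error Rate).** Let $b_n$ be the least $m$ for which continuous maps $\mathbb R^{nd_0}\to\mathbb R^m\to\mathbb R^{nd_0}$ reconstruct $n$ independent copies of $X$ almost surely. The *rate* is $R(M)=\lim_n b_n/n$.

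For a prime $p$, let the cyclic group $C_p$ permute the coordinates of $V=\{v\in\mathbb R^p:\sum v_i=0\}$. Write $S(mV)$ for the unit sphere of $V^{\oplus m}$, and $S^{mV}$ for the one-point compactification of $V^{\oplus m}$. Let $\Delta\subset M^p$ be the set of constant tuples.

**Definition 2 (Deleted-Product Rate).** Let $w_p(M)$ be the least $m$ for which there is a $C_p$-equivariant map $M^p\setminus\Delta\to S(mV)$. Put $\omega_p(M)=\lim_n w_p(M^n)/n$.

### 3.2 Properties of the Rate

All proofs are in the Appendix.

- **P1** $b_n$ is the least $m$ for which $M^n$ embeds topologically in $\mathbb R^m$. Both limits above exist.
- **P2** $d\le\omega_p(M)\le\min\{R(M),\,pd/(p-1)\}$.
- **P3** If some continuous map $M\to\mathbb R^m$ is locally injective, then $R(M)\le m$.

**Remark 1.** By P2, the supremum of $\omega_p(M)$ over all primes is attained.

## 4 Perspectives on the Rate

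### 4.1 A Coding Theorem

**Theorem 1 (Zero-Error Coding).** *For every closed connected smooth manifold $M$,*
$$R(M)=\max_{p\text{ prime}}\omega_p(M).$$

**Remark 2.** The proof is by self-improvement. If the rate exceeded every $\omega_p$, a nearly optimal code would have room to spare at every prime. That room lets us encode a fixed fraction of extra samples at cost $d$ each, which contradicts near-optimality.

### 4.2 A Single-Letter Formula

Suppose $H_*(M;\mathbb Z)$ is torsion-free, and let $\nu$ be a normal bundle of even rank $2r$. Then $K(M)=K^0(M)$ is free abelian, and $\nu$ has a K-theory Thom class $U$. Bott's class $\rho_p\in K(M)$ is defined by $\psi^pU=\rho_pU$. Put
$$\kappa_p(M)=\min\{k\ge0:\ \rho_p\text{ is divisible by }p^{\,r-k}\}.$$
This number is independent of $r$ and $U$.

**Theorem 2 (Single-Letter Formula).** *If $H_*(M;\mathbb Z)$ is torsion-free, then*
$$R(M)=\hbar(X)+2\max_p\kappa_p(M).$$
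*If moreover $d$ is even, this equals $2\max_pc_p$, where $p^{c_p}$ is the exponent of the finite group $\operatorname{coker}(\psi^p:K(M)\to K(M))$.*

**Corollary 2.1 (Achievability).** *Let $d$ be even and $H_*(M;\mathbb Z)$ torsion-free. Then $R(M)=\hbar(X)$ if and only if $\langle\operatorname{ch}E,[M]\rangle$ is an integer for every complex vector bundle $E$ on $M$.*

**Remark 3.** Although the rate is defined by a limit, Theorem 2 shows that its excess over ID-Entropy is an even integer for these manifolds.

## 5 Related Work

Batson et al. (2021) discuss topological obstructions to auto-encoding. Kvalheim and Sontag (2024) show that $d$ latent coordinates suffice once a set of small measure is discarded, and Wu and Verdú (2010) develop almost lossless analog compression. Our setting discards nothing.

The deleted-product obstructions go back to W.-T. Wu (1965). Haefliger (1963) proved that the one for $p=2$ is complete when $2m\ge3(d+1)$. This gives Theorem 1 when $\omega_2\ge3d/2$, and our theorem removes that restriction. A. Skopenkov (2006) surveys the limits of the method outside Haefliger's range, and Crabb (2025) treats these obstructions as Euler classes. K-theoretic lower bounds of the kind in Theorem 2, including those for $\mathbb{CP}^m$ and $\mathbb{HP}^m$, originate with Atiyah and Hirzebruch (1959). Our contribution is their achievability.

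Equivariant diagonals govern desuspension in the work of Klein (2005) and Heuts (2015). We use that idea within the calculus of Goodwillie (2003). Theorem 2 also needs a quantitative form of the nilpotence theorem. OpenAI (2026) used it to turn vanishing in complex cobordism into stable vanishing on unions of products. Our Lemma 3 is a version of their compatible Adams lift that allows twisted coefficients, and it uses the same slicing of a simplex.

## 6 Examples and Discussions

**Proposition 1 (Projective Spaces).** *For every $m\ge1$, the rates are as follows.*

| $M$ | $\hbar(X)$ | $R(M)$ |
|---|---|---|
| $\mathbb{RP}^m$ | $m$ | $2^{\lceil\log_2(m+1)\rceil}-1$ |
| $\mathbb{CP}^m$ | $2m$ | $4m-2\alpha(m)$ |
| $\mathbb{HP}^m$ | $4m$ | $8m-2\alpha(m)-2$ |

**Four-Manifolds:** On a simply connected four-manifold, the top Chern character is $(c_1^2-2c_2)/2$. By Corollary 2.1, the rate is $4$ exactly when the intersection form is even. Otherwise it is $6$, since it is even, and is at most $7$ by P3 and Whitney's immersion theorem.

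**The Cost of Smoothness:** A K3 surface therefore has rate $4$. If encoder and decoder are both $C^1$, however, the encoder is an immersion of $M^n$. Its normal bundle has Pontryagin class $p_n=p_1(\nu)^{\times n}\ne0$, and so has rank at least $2n$. Smooth auto-encoders need at least $6$ coordinates per sample.

**Odd Primes:** Let $M$ be the sphere bundle of a rank-five bundle on $S^4$ with $p_1=8g$, where $g$ generates $H^4(S^4)$. For the Thom class pulled back from $S^4$,
$$\operatorname{ch}(p^{-r}\rho_p)=1+\tfrac{p^2-1}{24}\,p_1(\nu)=1-\tfrac{p^2-1}{3}\,g.$$
Thus $\kappa_3=1$ and all other $\kappa_p$ vanish. This eight-manifold has rate $10$.

## 7 Reflections

ID-Entropy measures the local cost of exact reconstruction. The remaining cost per sample comes from the twisting of the normal bundle, and it can be measured one prime at a time.

We give no explicit bound on the block length needed to approach the rate. We also leave open a single-letter formula for general manifolds with torsion, and in particular whether $R(M)$ is always an integer.

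# Appendix

Limits, colimits and fibers are homotopy limits, colimits and fibers. A *family* on a space is a functor out of its fundamental ∞-groupoid. An object is *$c$-connective* if its homotopy groups vanish below degree $c$. The sphere spectrum is $\mathbb S$.

## A Proofs of the Properties

**P1.** By continuity, almost sure reconstruction holds on all of $M^n$, so the encoder is injective there. Conversely, an embedding and its inverse extend by Tietze's theorem.

The sequence $b_n$ is subadditive. So is $w_p(M^n)$: given equivariant maps for two factors, multiply each by the distance to its diagonal, pair them, and normalize. Fekete's lemma gives both limits. ∎

**P2.** A chart gives an equivariant map $S(dV)\to M^p\setminus\Delta$, so $w_p(M)\ge d$ by the Borsuk–Ulam theorem for $C_p$. An embedding $f:M\to\mathbb R^m$ gives $w_p(M)\le m$, by subtracting the mean from $(f(x_1),\dots,f(x_p))$ and normalizing. Finally, the action on $M^p\setminus\Delta$ is free, so obstruction theory gives an equivariant map whenever $(p-1)m>pd$. Apply these bounds to $M^n$. ∎

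**P3.** This is a classical device; compare Brown (1971). Let $f$ be locally injective. By compactness, distinct points with the same image are at distance at least some $\delta>0$. Choose $0<\varepsilon<1$ with $\varepsilon\operatorname{diam}(M)/(1-\varepsilon)<\delta$. Then
$$(x_1,\dots,x_n)\mapsto\Big(f(x_1),\dots,f(x_n),\sum_i\varepsilon^ix_i\Big)$$
is injective. Indeed, if two distinct tuples have the same $f$-values, the first index where they differ dominates the difference of the sums. Hence $b_n\le mn+d_0$. ∎

## B Proof of Theorem 1

### B.1 Reduction to Spherical Fibrations

Let $\xi$ be a stable spherical fibration on a finite connected complex $Y$, viewed as a family of spectra equivalent to $\mathbb S$. Write $\xi^n$ for its external smash power on $Y^n$.

A *model of rank $k$* is a family $\mathcal S$ of pointed spaces equivalent to $S^k$, with $\Sigma^{-k}\Sigma^\infty\mathcal S\simeq\xi$. Since $Y$ is finite, models exist, and any two agree after suitable suspensions. Let $g(\xi)$ be the least rank of a model.

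The diagonal of $\mathcal S$ gives an *Euler class*
$$e(\mathcal S):\mathbb S\to(\Sigma^\infty\mathcal S)^{\wedge p}\wedge(\Sigma^\infty\mathcal S)^{-1}$$
on $Y\times BC_p$. It is multiplicative under smash products, and $e(S^1)$ is the inclusion $a:S^0\to S^V$. For a vector bundle $\eta$, the class $e(S^\eta)$ is the zero section of $\eta\otimes V$.

Call an Euler class *$j$-divisible* if it factors through $a^j:S^0\to S^{jV}$. By the cofiber sequence $S(jV)_+\to S^0\to S^{jV}$, this means that it vanishes on $Y\times\Lambda_j$, where $\Lambda_j=S(jV)/C_p$.

Let $\ell_p(\xi)$ be the least $l\ge0$ such that, for some $j\ge0$, a model of rank $l+j$ has a $j$-divisible Euler class. Both $g$ and $\ell_p$ are subadditive, so we may put
$$\gamma(\xi)=\lim_n\frac{g(\xi^n)}n=\inf_n\frac{g(\xi^n)}n,\qquad\lambda_p(\xi)=\lim_n\frac{\ell_p(\xi^n)}n.$$

**Lemma 1.** *For the normal bundle $\nu$ of $M$, we have $d+\lambda_p(\nu)\le\omega_p(M)$ and $R(M)\le d+\gamma(\nu)$.*

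*Proof.* Let $m=w_p(M)$ and $r=\operatorname{rank}\nu$. For small $\varepsilon$, the map $(v_i)\mapsto(\exp\varepsilon v_i)$ sends $S(TM\otimes V)$ equivariantly into $M^p\setminus\Delta$, and hence to $S(mV)$. Radial extension gives a fiberwise map $S^{TM\otimes V}\to S^{mV}$ preserving $0$ and $\infty$. Smashing with $S^{\nu\otimes V}$ shows that $e(S^{\nu\oplus\mathbb R^m})$ is $(d+r)$-divisible. Thus $\ell_p(\nu)\le m-d$.

Next put $q=g(\nu)+3$, so that the spherical fibration of $\nu$ reduces to an $S^{q-1}$-fibration. For $q\ge3$, the map $G_q/\widetilde{PL}_q\to G/PL$ is an equivalence (Rourke and Sanderson 1968). Hence the stable PL normal bundle of $M$ reduces to a $q$-block bundle.

The interior of its total space is an open PL $(d+q)$-manifold that deformation retracts to $M$. Its tangent microbundle is stably trivial, and therefore trivial, because $d<d+q$ (Haefliger and Wall 1965). An open parallelizable PL manifold immerses in Euclidean space of its own dimension (Haefliger and Poenaru 1964). By P3, $R(M)\le d+g(\nu)+3$.

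Apply both estimates to $M^n$, divide by $n$, and let $n\to\infty$. ∎

Theorem 1 follows from Lemma 1, P2 and the next proposition, whose proof occupies the rest of this section.

**Proposition 2 (Desuspension).** *For every such $\xi$, we have $\gamma(\xi)=\sup_p\lambda_p(\xi)$.*

### B.2 Approximate Models

Consider reduced functors $F$ from finite pointed spaces to spectra. Their Taylor approximations $P_iF$ have layers
$$D_iF(A)=(\partial_iF\wedge A^{\wedge i})_{h\Sigma_i}$$
(Goodwillie 2003). Put $F_{\ge i}=\operatorname{fib}(F\to P_{i-1}F)$.

Say that $F$ has *order at least $i$* if $P_{i-1}F=0$. Say that it has *slope* $k\ge1$ if $F_{\ge i}(A)$ is $i(k+c)$-connective for all $i\ge1$, $c\ge0$ and $c$-connective $A$. We need four facts.

**(C1)** If $F$ has slope $k$, its Taylor tower converges and $\partial_iF$ is $ik$-connective. Indeed, $D_iF$ is the cofiber of $F_{\ge i+1}\to F_{\ge i}$, and $\partial_iF$ is a retract of $D_iF(S^0\vee\dots\vee S^0)$.

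**(C2)** Suppose the layers of a tower have slope $k$ and orders tending to infinity. Then its limit has slope $k$, and each $P_i$ of the limit is computed at a finite stage. Finite extensions preserve slope because $P_i$ is exact. A tail whose layers have order greater than $i$ is $(i+1)(k+c)$-connective, so $P_i$ annihilates it (Goodwillie 2003, Proposition 1.6).

**(C3)** Smash products preserve slope $k$ and add orders. This is immediate for homogeneous functors, and follows in general from (C1) and (C2).

**(C4)** If $D$ is homogeneous of degree $w$ and slope $k$, then $\Sigma^\infty\Omega^\infty D$ has slope $k$, and its counit to $D$ is a $P_w$-equivalence. This follows from (C2), since on $1$-connective spectra $\Sigma^\infty\Omega^\infty$ has a convergent tower with layers $(-)^{\wedge i}_{h\Sigma_i}$ (Kuhn 2004, §6.2).

Let $L$ be a family of spectra equivalent to $\Sigma^r\mathbb S$ on a finite complex $B$. We call $r$ its rank.

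A *$w$-approximation of slope $k$* to $L$ is a family of reduced functors $Z$, from finite pointed spaces to simply connected pointed spaces, together with a natural $P_w$-equivalence
$$\Sigma^\infty Z(A)\to L\wedge A,$$
such that $\Sigma^\infty Z$ has slope $k$. If $r\ge2$, then $\Omega^\infty(L\wedge A)$ is a $1$-approximation of slope $r$, by (C4).

**Lemma 2.** *Let $w,k\ge2$, and suppose that $L$, of rank $r$, has a $(w-1)$-approximation of slope $k$. Let $\mathcal S$ be a family of pointed $t$-spheres on a finite complex $B'$. Suppose that $\mathcal S$ is a fiberwise suspension and that $e(\mathcal S)$ is $j$-divisible for every prime $p\le w$. If*
$$wk-r+j>\dim B,$$
*then $L\wedge\mathcal S$, on $B\times B'$, has a $w$-approximation of slope $k+t-1$.*

*Proof.* Let $Z$ be the given approximation. Write $F=\Sigma^\infty Z$, $D=D_wF$ and $\partial=\partial_wF$. There is a fiber sequence
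$$D(A)\to P_wF(A)\to L\wedge A.\tag{1}$$
Let $o:L\to\Sigma\partial_{h\Sigma_w}$ be its connecting map at $A=S^0$. By naturality of assembly, the connecting map at $A=\mathcal S$ is
$$L\wedge\mathcal S\xrightarrow{o\wedge1}\Sigma\partial_{h\Sigma_w}\wedge\mathcal S\xrightarrow{\text{diagonal}}\Sigma(\partial\wedge\mathcal S^{\wedge w})_{h\Sigma_w}.\tag{2}$$

*Step 1: the map (2) is null.* The base is finite, so it suffices to check this after localizing at each prime $p$. Let $H$ be a Sylow $p$-subgroup of $\Sigma_w$. By transfer, $o$ lifts $p$-locally to $o':L\to\Sigma\partial_{hH}$. It suffices to treat (2) with $o'$ and $H$ in place of $o$ and $\Sigma_w$.

Suppose $H$ is intransitive, as it is whenever $p>w$. An invariant partition of $\{1,\dots,w\}$ into two nonempty parts factors the diagonal through $\mathcal S\to\mathcal S\wedge\mathcal S$, with trivial action. That map is null because $\mathcal S$ is a suspension.

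Suppose $H$ is transitive. A point stabilizer lies in a normal subgroup of index $p$. This gives a surjection $H\to C_p$ and an equivariant surjection $\{1,\dots,w\}\to C_p$. The diagonal therefore factors through $\mathcal S\to\mathcal S^{\wedge p}$, and stably through $a^j\wedge1:\mathcal S\to S^{jV}\wedge\mathcal S$. Now
$$a^jo':L\to\Sigma(\partial\wedge S^{jV})_{hH}$$
is defined on $B$ alone. By (C1), it is a section of a $(wk-r+j+1)$-connective family, so it is null.

*Step 2: removing the layer.* Step 1 gives a section of $P_wF(\mathcal S)\to L\wedge\mathcal S$. The assembly map $P_wF(\mathcal S)\wedge A\to P_wF(\mathcal S\wedge A)$ extends it naturally in $A$.

Replace $Z$ by $Z(\mathcal S\wedge-)$ and $L$ by $L\wedge\mathcal S$. Precomposition with $\mathcal S\wedge-$ commutes with each $P_i$. The slope is now $k'=k+t$, and (1) splits.

Choose a retraction $P_wF\to D$. The composite $F\to D$ has an adjoint $Z\to E:=\Omega^\infty D$. Let $Z'$ be the fiber of this adjoint. Since $E$ is $wk'$-connective, $Z'$ is simply connected.

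The Eilenberg–Moore theorem for a simply connected base (Dwyer 1974) gives
$$\Sigma^\infty_+Z'\simeq\operatorname{Tot}\,\Sigma^\infty_+(Z\times E^\bullet).$$
The homological statement implies this stable one, because the layers of the tower are increasingly connective. After removing the basepoint summand, those layers are $F$ and
$$\Sigma^{-i}\big(\Sigma^\infty_+Z\wedge(\Sigma^\infty E)^{\wedge i}\big),\qquad i\ge1.$$

By (C3) and (C4), the functor in parentheses has slope $k'$ and order at least $wi\ge i$. Its $i$-fold desuspension therefore has slope $k'-1$. By (C2), so does $\Sigma^\infty Z'$.

The functor $P_w$ annihilates the layers with $i\ge2$, and sends the layer $i=1$ to $\Sigma^{-1}D$. The first attaching map is the difference of the two cofaces, and so induces the chosen retraction up to sign. Hence
$$P_w\Sigma^\infty Z'\simeq\operatorname{fib}(P_wF\to D)\simeq L\wedge(-).\qquad∎$$

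### B.3 Proof of Proposition 2

Taking $j=0$ gives $\lambda_p\le\gamma$. Suppose that $\lambda:=\sup_p\lambda_p<\gamma$, so in particular $\gamma>0$. Put $d=\dim Y$. Choose integers $W\ge2$ and $h\ge1$ with
$$W\gamma>2d,\qquad h(\gamma-\lambda)>2d.$$
Put $\delta=(h+1)^{1-W}\le\frac12$, and choose $\varepsilon>0$ with $(1-\delta)(\gamma+\varepsilon)<\gamma$.

*Step 1: models with divisible Euler classes.* Fix $n$ large, and put $j=\lceil(\gamma-\lambda)n/2\rceil$. Then $\xi^n$ has a model $\mathcal S$ of some rank $k$ with
$$\gamma n\le k\le(\gamma+\varepsilon)n,\qquad\ell_p(\xi^n)\le k-j\quad\text{for all }p\le W.$$
Since models agree after suspension, there is $J\ge1$ such that $a^J\wedge e(\mathcal S)$ is $(J+j)$-divisible for all these primes.

Let $\mathcal S_N=S^J\wedge\mathcal S^{\wedge N}$, using the external power on $Y^{nN}$. Its rank is $J+kN$. Its Euler class is $(J+jN)$-divisible, by induction on $N$, because
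$$a^{J+jN}\wedge e(\mathcal S)=a^{jN}\wedge\big(a^J\wedge e(\mathcal S)\big).$$

*Step 2: adding cheap factors.* Take $N>W^2$ and put $N_w=(h+1)^{w-1}N$. On $B_w=Y^{nN_w}$, define
$$L_1=\Sigma^2\xi^{nN},\qquad L_w=L_{w-1}\wedge\mathcal S_{hN_{w-1}}.$$
Then $L_w\simeq\Sigma^{r_w}\xi^{nN_w}$, where $r_w=2+(w-1)J+k(N_w-N)$.

We claim that, for $w\le W$, the family $L_w$ has a $w$-approximation of slope $r_w-w+1\ge2$. This holds for $w=1$. The inductive step is Lemma 2. Its hypothesis holds because $jh\ge dn+1$, which gives
$$w(r_{w-1}-w+2)-r_{w-1}+jhN_{w-1}\ge jhN_{w-1}-W^2>dnN_{w-1}=\dim B_{w-1}.$$

*Step 3: extracting a model.* Put $r=r_W$, and evaluate the last approximation at $S^0$. This gives a family $Z$ of simply connected spaces and a map $\Sigma^\infty Z\to L_W$. The fiber of this map is $c$-connective, where $c=(W+1)(r-W+1)$. Since $r\ge\gamma nN_W/2$ and $W\gamma>2d$, we have $c-r\ge\dim B_W+3$ for large $N$.

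Each $Z_y$ has the homology of $S^r$ below degree $c$, and so receives a $(c-1)$-connected map from $S^r$. Consider the space of pointed $r$-spheres equipped with a map to $Z_y$ that is an isomorphism on $H_r$. It is the homotopy quotient of $\Omega^r_{\pm1}Z_y$ by $\operatorname{Aut}_*(S^r)=\Omega^r_{\pm1}S^r$. The orbit map is $(c-r-1)$-connected, and hence so is this quotient.

This family of quotients therefore has a section over $B_W$. A section gives a family of spheres whose suspension spectra map by equivalences to $L_W$. It is thus a model of $\xi^{nN_W}$ of rank $r$. Consequently
$$\gamma nN_W\le r\le2+WJ+(1-\delta)(\gamma+\varepsilon)nN_W.$$
This is false for large $N$. Proposition 2 and Theorem 1 follow. ∎

## C Proof of Theorem 2 and Corollary 2.1

### C.1 From Cobordism to Cohomotopy

Let $I=\operatorname{fib}(\mathbb S\to MU)$. A class in $\pi_iE$ has *filtration at least $s$* if it lifts to $I^{\wedge s}\wedge E$. We use this form of the Devinatz–Hopkins–Smith nilpotence theorem (Mathew 2018, Proposition 3.28 and Theorem 3.30).

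> For each prime $p$ there is a function $f(k)=o(k)$ with the following property. For every connective spectrum $E$ and $i<k$, each class in $\pi_iE$ of filtration at least $f(k)$ vanishes $p$-locally.

For a map of spectra $P\to Q$ and $0\le s<N$, put
$$Q_{N,s}=\operatorname*{colim}_{T\subset\{1,\dots,N\},\ |T|\ge N-s}P^{\wedge T}\wedge Q^{\wedge T^c}.$$

**Lemma 3 (compare OpenAI 2026).** *If $q\in\pi_0Q$ vanishes in $MU_0(Q/P)$, then $q^{\wedge N}$ has filtration at least $s+1$ in $\pi_0(Q^{\wedge N}/Q_{N,s})$.*

*Proof.* It suffices to lift $q^{\wedge N}$ to $Q_{N,s}$ after smashing with
$$\mathbb S/I^{\wedge(s+1)}\simeq\lim_{\emptyset\ne U\subset\{0,\dots,s\}}MU^{\wedge U}.$$
Pulling back along $q$, we may assume $Q=\mathbb S$ and $q=1$. The lift of $1$ to $MU_0P$ comes from a finite spectrum mapping to $P$, so we may also assume that $P$ is finite. Dually, the lift is a map $P^\vee\to MU$ under $\mathbb S$. Since $Q_{N,s}^\vee=\lim_T(P^\vee)^{\wedge T}$, it remains to construct a map under $\mathbb S$
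$$\lim_{|T|\ge N-s}MU^{\wedge T}\to\lim_{U\ne\emptyset}MU^{\wedge U}.$$

Subdivide the simplex $\{0=t_0\le t_1\le\dots\le t_s\le t_{s+1}=N+1\}$ by the hyperplanes $t_b=i$, for $1\le i\le N$. For an open cell $\tau$, put
$$T(\tau)=\{i:\ i\ne t_b\text{ for all }b\},\qquad U(\tau)=\{b:\ t_b<t_{b+1}\}.$$
Then $|T(\tau)|\ge N-s$. Sending $i$ to the $b$ with $t_b<i<t_{b+1}$ defines maps $T(\tau)\to U(\tau)$, compatible with inclusion of faces. The $E_\infty$ multiplication on $MU$ gives
$$\lim_TMU^{\wedge T}\to\lim_\tau MU^{\wedge T(\tau)}\to\lim_\tau MU^{\wedge U(\tau)}\simeq\lim_UMU^{\wedge U}.$$
The last equivalence holds by cofinality, since the cells with $U(\tau)\subset U$ subdivide a closed face of the simplex. ∎

**Lemma 4.** *Let $\eta$ be a rank-$r$ vector bundle on $Y$ with a trivial line summand, and let $1\le j\le r$. If the $MU$-Hurewicz image of $e(S^\eta)$ vanishes on $Y\times\Lambda_j$, then $\lambda_p(\eta)\le r-j$.*

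*Proof.* For a $C_p$-pair $(A,A')$, let $\Gamma_N(A,A')$ be the spectrum of stable sections of $S^{\eta^{\times N}\otimes V}$ over $Y^N\times A_{hC_p}$ that vanish over $A'$. Let $\mathbb D$ be the unit disc of $jV$. Lemma 3 applies to $P=\Gamma_1(\mathbb D,\partial\mathbb D)$, $Q=\Gamma_1(\mathbb D)$ and $q=e(S^\eta)$.

Let $C\subset\mathbb D^N$ consist of the points with at least $s+1$ coordinates on $\partial\mathbb D$. Every $T$ of size at least $N-s$ contains one of those coordinates. External products therefore give compatible maps $Q_{N,s}\to\Gamma_N(\mathbb D^N,C)$ and $Q^{\wedge N}\to\Gamma_N(\mathbb D^N)$. So the Euler class of $\eta^{\times N}$ has filtration at least $s+1$ in $\Gamma_N(C)$.

Identify $j(N-s)V$ with the polynomials of degree less than $N-s$ with coefficients in $jV$. A nonzero such polynomial is nonzero at $s+1$ or more of the points $1,\dots,N$. Evaluate there, multiply by a large constant, and retract each value radially to $\mathbb D$. This gives an equivariant map $S(j(N-s)V)\to C$.

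Hence the restriction $x$ of the Euler class to $Y^N\times\Lambda_{j(N-s)}$ has filtration at least $s+1$. Since $j\le r$, it lies in $\pi_0$ of a $(-N\dim Y)$-connective spectrum. For $s=f(N\dim Y+1)=o(N)$, it therefore vanishes $p$-locally.

On the $p$-fold cover $Y^N\times S(j(N-s)V)$, the class $x$ vanishes because $\eta$ has a trivial summand. By transfer, $x$ is $p$-power torsion. Thus $x=0$, and $\ell_p(\eta^{\times N})\le(r-j)N+o(N)$. ∎

### C.2 Proof of Theorem 2

Because $H_*(M)$ is torsion-free, $M$ is orientable. The Atiyah–Hirzebruch spectral sequences of $M$ and of its Thom space $M^\nu$ collapse for $MU$ and $K$. In particular, $\nu$ has Thom classes in both theories.

Since $\psi^p(xU)=\psi^p(x)\rho_pU$, the inequality $\kappa_p\le k$ says that $\psi^p$ is divisible by $p^{r-k}$ on $\tilde K(M^\nu)$. A double suspension multiplies $\psi^p$ by $p$, so $\kappa_p$ is well defined. Tensor powers of a primitive vector in a free abelian group are primitive, so the Künneth formula gives $\kappa_p(M^n)=n\kappa_p(M)$.

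*Lower bound.* Suppose $M$ embeds topologically in $\mathbb R^{d+2k}$. Let $A$ be the mapping cone of the inclusion of its complement. Alexander duality for compact neighborhood retracts (Dold and Puppe 1980) and Atiyah duality give
$$\Sigma^\infty A\simeq\Sigma^{d+2k}(M_+)^\vee\simeq\Sigma^{2k-2r}\Sigma^\infty M^\nu.\tag{3}$$
For large $r$, Freudenthal's theorem gives an equivalence of spaces $\Sigma^{2r-2k}A\simeq M^\nu$. Thus $\kappa_p\le k$. Applied to $M^n$, this yields $b_n+1\ge n(d+2\kappa_p)$.

*Upper bound.* Fix $p$, and put $\kappa=\kappa_p$, $\eta=\nu\oplus\mathbb R^2$ and $j=2(r-\kappa+1)$. We first show that $e(S^\eta)$ vanishes on $M\times\Lambda_j$ in K-theory.

The tensor power $U^{\otimes p}$ gives an equivariant Thom class for $\nu\otimes\mathbb R^p=\nu\oplus(\nu\otimes V)$. Dividing by $U$ orients $\nu\otimes V$. Let $e_K\in K(M)\otimes\mathbb Z[\widehat{C_p}]$ be the resulting Euler class. The character of a $p$-th tensor power at a $p$-cycle is $\psi^p$ (Atiyah 1966). So $e_K$ has character $\rho_p$ at every nonidentity element.

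The Euler class $\beta=\prod_{\chi\ne1}(1-\chi)$ of $2V$ has character $p$ at those elements, and $0$ at the identity. Write $\rho_p=p^{r-\kappa}y$. Comparing characters gives
$$e_K\,\beta=y\,\beta^{\,r-\kappa+1}.$$
The left side is the Euler class of $\eta\otimes V$. The right side vanishes on $M\times\Lambda_j$.

It follows that the Hurewicz image of $e(S^\eta)$ on $M\times\Lambda_j$ vanishes in $K$, and hence in $K\wedge MU$.

The total power operation in $MU$ likewise orients $\eta\otimes V$. We may therefore identify the comparison of twisted theories with
$$MU^*(M\times\Lambda_j)\to(K\wedge MU)^*(M\times\Lambda_j).\tag{4}$$
The cohomology of the lens space $\Lambda_j$ is spanned by powers of a first Chern class and by its top class, all of which lift to $MU$. By the Künneth formula, every integral class on $M\times\Lambda_j$ lifts. Both coefficient rings are torsion-free, so both spectral sequences in (4) collapse.

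The Hattori–Stong theorem (Stong 1965; Hattori 1966) says that $MU_*\to K_*MU$ is a split injection of abelian groups. Thus (4) is injective on associated graded groups, and so is injective.

Lemma 4 now gives $\lambda_p(\nu)\le2r+2-j=2\kappa_p$. Lemma 1 and Proposition 2 give $R(M)\le d+2\sup_p\kappa_p$. The integers $\kappa_p$ are at most $r$, so the supremum is a maximum.

*The cokernel form.* For even $d$, the duality map $S^{d+2r}\to M^\nu\wedge M_+$ gives a perfect pairing $\tilde K(M^\nu)\otimes K(M)\to\mathbb Z$, with
$$\langle\psi^px,\psi^py\rangle=p^{d/2+r}\langle x,y\rangle.$$
Hence $\kappa_p\le k$ exactly when $p^{d/2+k}(\psi^p)^{-1}$ preserves $K(M)$. That is, $c_p=d/2+\kappa_p$. ∎

### C.3 Proof of Corollary 2.1

By Theorem 2, $R(M)=d$ exactly when every $\phi_p=p^{d/2}(\psi^p)^{-1}$ preserves $K(M)$. Under the Chern character, $\phi_p$ acts on $H^{2i}$ by $p^{d/2-i}$.

Suppose every $\phi_p$ preserves $K(M)$. Its powers converge $p$-adically to the projection onto $H^d$. This projection is then integral at every prime, and so preserves $K(M)$. An element of $K(M)$ with Chern character in $H^d$ lies in the top skeletal filtration, and so has integral Chern character.

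Conversely, suppose the integrality condition holds. Then $(x,y)\mapsto\langle\operatorname{ch}(xy),[M]\rangle$ is an integral pairing on $K(M)$. Its associated graded is the Poincaré pairing, so it is unimodular. The adjoint of $\psi^p$ is $\phi_p$, which therefore preserves $K(M)$. ∎

## D Proof of Proposition 1

Write $v_p$ for the $p$-adic valuation.

**Complex Case:** We have $K(\mathbb{CP}^m)=\mathbb Z[x]/x^{m+1}$, spanned by the powers $(1+x)^u$. The inverse of $\psi^p$ sends these to $(1+x)^{u/p}$. The coefficient $\binom{u/p}{i}$ has valuation at least $-i-v_p(i!)$, with equality for $u=1$. Hence $c_p=m+v_p(m!)$. The maximum is $c_2=2m-\alpha(m)$.

**Quaternionic Case:** We have $K(\mathbb{HP}^m)=\mathbb Z[z]/z^{m+1}$, with $\operatorname{ch}z=2\cosh y-2$. It is spanned by $1$ and the classes
$$2\cosh(uy)-2=\sum_{i\ge1}\frac2{(2i)!}\prod_{b=0}^{i-1}(u^2-b^2)\,z^i,\qquad1\le u\le m.$$
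Replacing $u$ by $u/p$ gives, as before, $c_p=2m+v_p((2m)!/2)$. For odd $p$, we have $v_p((2m)!)\le m-1\le v_2((2m)!/2)$. So the maximum is $c_2=4m-\alpha(m)-1$.

**Real Case:** Let $2^{b-1}\le m<2^b$. The normal Stiefel–Whitney class is $(1+u)^{2^b-m-1}$, whose top term is nonzero. Suppose $(\mathbb{RP}^m)^n$ embeds with codimension $k$. As in (3), its Thom class corresponds to a degree-$k$ class on a space, so $Sq^i$ annihilates it for $i>k$. Hence $k\ge n(2^b-m-1)$, and $R\ge2^b-1$.

For the upper bound, it suffices by inclusion to treat $m=2^b-1$. The tangent bundle is then stably $2^{b-1}$ copies of the complexified Hopf line bundle. Choose a complex normal bundle $\zeta$ with a trivial summand. Its total Chern class in $MU$ is $(1+x)^{-2^{b-1}}$, where $x$ is the first Chern class of that line bundle.

For dimension reasons, $x^{2^{b-1}}=0$. So every positive-degree Chern class of $\zeta$ is a multiple of $2x$. Also $\widetilde{MU}{}^2(\mathbb{RP}^m)$ is a finite $2$-group, so $2^hx=0$ for some $h\ge1$. Every external product of $h$ positive-degree Chern classes of $\zeta$ therefore vanishes. Thus $c_i(\zeta^{\times n})=0$ for $i>l:=hm$, whatever the value of $n$.

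Take $n$ large, so that the complex rank $t$ of $\zeta^{\times n}$ exceeds $l$. For a character $\chi\ne1$ of $C_p$, put $y=c_1(\chi^{-1})$. The formal sum of a Chern root $x_i$ with $c_1(\chi)$ is a unit times $x_i-y$. So the Euler class of $\zeta^{\times n}\otimes\chi$ is a unit times $\sum_ic_i(\zeta^{\times n})(-y)^{t-i}$, which is divisible by $y^{t-l}$.

Multiplying over all $\chi\ne1$, we find that the $MU$-Euler class of $\zeta^{\times n}\otimes_{\mathbb R}V$ is a multiple of that of $2(t-l)V$. Lemma 4 gives $n\lambda_p(\zeta)\le2l$ for all large $n$. Hence every $\lambda_p(\zeta)$ is zero, and $R\le m$ by Lemma 1 and Proposition 2. ∎
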